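\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\crit}{crit}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem*{conjecture}{Conjecture BPC}

\begin{document}

\title{Polynomial-Time Oracle Inequalities for\\ Non-Convex Likelihood Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
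\maketitle

\begin{abstract}
We study high-dimensional regression models in which the law of the response is a smooth, identifiable function of a few bounded, sparse linear indices. St\"adler, B\"uhlmann and van de Geer proved a Lasso-type oracle inequality for the global optimum of the $\ell_1$-penalized likelihood in such models, and asked for guarantees on estimators that can be computed.

We determine for which families such guarantees exist. Every family has either a contracting working response or a dual object that we call an obstruction. In the first case, iterating the ordinary Lasso from zero attains the rate $s\log(p\vee n)/n$ in polynomial time, on every fixed design satisfying the restricted eigenvalue condition. In the second case, every polynomial-time estimator misses this rate by a power of $n$, assuming the partite form of the bipartite planted clique conjecture. A second criterion decides in the same way whether consistency is attainable.

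Finite mixtures of Gaussian regressions with distinct error variances always fall in the first case, for any fixed number of components and any positive weights. This result is unconditional. It needs no starting value, no random covariates and no separation of the regression vectors.
\end{abstract}

\section{Introduction}\label{sec.intro}

Many regression models for inhomogeneous data have a non-convex negative log-likelihood. The finite mixture of regressions (FMR) model is the standard example. \citet{sbg} analyzed $\ell_1$-penalization for FMR models and, more generally, for any smooth parametric family whose parameter depends on the covariates through a few linear indices. They showed that a global minimizer of the penalized criterion behaves like the Lasso \citep{tib} in a linear model. On any fixed design with a restricted eigenvalue condition, its risk is of order $s/n$ up to logarithms, where $s$ is the number of non-zero coefficients. They also stressed that their algorithm only finds a stationary point, and they posed the problem of proving such guarantees for an estimator that is really computed.

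We answer this question for the general class of models. The answer depends on a property of the low-dimensional family alone. Call $Z(t,Y)$ a \emph{working response} if, for any guess $t$ of the index $\theta$, its expectation is closer to $\theta$ than $t$ is, by a fixed factor. If the family has one, then logarithmically many ordinary Lasso fits for each candidate value of the nuisance parameter attain the oracle rate (Theorem~\ref{th.oracle}). If it has none, then under a planted clique conjecture no polynomial-time estimator of any kind comes within a factor $n^{0.09}$ of that rate (Theorem~\ref{th.lower}). Thus one simple algorithm succeeds whenever any efficient algorithm does. Consistency has a different threshold. It is attainable in polynomial time exactly when no non-degenerate prior on the index has a constant posterior mean (Theorems~\ref{th.consist} and~\ref{th.lower}). The families therefore form three classes, and all three occur.

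For the model that prompted the question, the outcome is positive. Gaussian FMR models with distinct error variances always have a working response (Theorem~\ref{th.fmr}). So their oracle inequality can be attained in polynomial time, under the design condition of \citet{sbg} and without their factor $\log^3 n$.

Earlier work falls into three groups. The theory of global minimizers was developed further by \citet{geer13}, \citet{meynet} and \citet{devijver}. A second group gives sufficient conditions for computable estimators. Stationary points are accurate when the risk is suitably curved on the whole region searched \citep{loh,mei,elsener}. Penalized EM algorithms converge for random covariates when started near the truth \citep{wang15,yi,wzm}. A third group studies computational limits for Gaussian covariates. For symmetric two-component mixtures there is strong evidence that efficient methods need about $s^2$ observations \citep{fan,bb}, and \citet{arpino} showed that with two components and a common variance, detection is hard only in the symmetric case. For Gaussian index models, \citet{damian24,damian25} express the sample complexity through the inverse regression moments of \citet{li}. These results use the Gaussian law of the covariates, whose indices are unbounded, and they neither contain ours nor follow from them. The lower bound of \citet{zwj} concerns fixed designs, but its source is ill-conditioning. Our hard designs have a restricted eigenvalue bounded below by an absolute constant.

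Several ingredients come from elsewhere. Replacing a non-convex loss by a monotone estimating equation is the idea of \citet{kakade} and \citet{jn}. Estimating functions are obtained by separation arguments in the theory of elicitation \citep{steinwart}. Our consistent estimator adapts boosting by recursive partitioning \citep{kalai,globus}. Planted clique reductions in statistics go back to \citet{br}, and we use the Gaussianization of \citet{mawu} and the Bernoulli rotations of \citet{bb}. Turning the failure of one algorithm into hardness for all has a precedent in \citet{ragh}. The main new step is a reduction that starts from an arbitrary dual certificate and produces data from the given likelihood model. It does so by drawing the rotation matrix from a posterior distribution, given simulated responses.

Section~\ref{sec.model} introduces the models and the criteria, and Section~\ref{sec.est} the estimator. Section~\ref{sec.theory} contains the general theory, which Section~\ref{sec.fmr} applies to FMR models. The proofs are in the appendices.

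\section{Smooth likelihood models with sparse indices}\label{sec.model}

\subsection{The setting and notation}

Let $f_\psi$, $\psi=(\theta,\eta)$, be densities with respect to a measure $\mu$ on $\R$. Without loss of generality $\mu$ is a probability measure. The index $\theta$ ranges over an open convex set $U\subset\R^k$, and the nuisance parameter $\eta$ over a neighborhood of a compact convex set $H\subset\R^m$; we allow $m=0$. Let $\Theta\subset U$ be a known convex body, that is, a compact convex set with non-empty interior. For fixed $x_1,\ldots,x_n\in\R^p$, $n\ge3$, the model is
\begin{equation}\label{model}
Y_i\sim f_{\theta_i,\eta_0}\ \text{independent},\qquad \theta_i=\Phi_0x_i\in\Theta,\qquad \Phi_0\in\R^{k\times p},\quad \eta_0\in H .
\end{equation}
All designs are normalized so that $n^{-1}\sum_i x_{ij}^2\le1$ for every $j$.

We write $|\cdot|$ for the Euclidean norm, $\|\Phi\|_1$ and $\|\Phi\|_2$ for entrywise norms, and
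\[
\|\Phi\|_n^2=\frac1n\sum_{i=1}^n|\Phi x_i|^2,\qquad \lambda_0=\sqrt{\frac{\log(p\vee n)}{n}} .
\]
The support of $\Phi_0$ is $S$, and $s=|S|$. The variance of a random vector means the trace of its covariance matrix. Constants $c,C$ may depend on the family, $\Theta$ and $H$, but not on $n$, $p$, the design or $\Phi_0$.

\begin{condition}[Smoothness]\label{c.smooth}
The map $\psi\mapsto f_\psi\in L_1(\mu)$ is continuously differentiable.
\end{condition}

\begin{condition}[Identifiability]\label{c.ident}
This map is one-to-one on $\Theta\times H$, and its derivative at each point of $\Theta\times H$ is one-to-one.
\end{condition}

\begin{condition}[Restricted eigenvalue]\label{c.re}
For some $\kappa\ge1$, every $\Delta\in\R^{k\times p}$ with $\|\Delta_{S^c}\|_1\le6\|\Delta_S\|_1$ satisfies $\|\Delta_S\|_2\le\kappa\|\Delta\|_n$.
\end{condition}

Condition~\ref{c.ident} corresponds to the identifiability and Fisher information conditions of \citet{sbg}, imposed here at every point of the parameter set. Condition~\ref{c.re} is their design condition; see also \citet{brt}.

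Running times refer to real arithmetic with access to uniform and Gaussian random numbers. We assume that probabilities of intervals under $f_\psi$, the projection $\Pi$ onto $\Theta$, and $n^{-1}$-nets of $\Theta$ and $H$ can be computed in polynomial time. The family is fixed, and ``polynomial'' means polynomial in $n$ and $p$.

\subsection{Working responses and obstructions}

\begin{definition}
A \emph{working response} on $\Theta$ is a bounded measurable map $Z:\Theta\times H\times\R\to\R^k$, Lipschitz in its first two arguments uniformly in the third, such that for some $\gamma<1$,
\begin{equation}\label{contract}
|\EE_{\theta,\eta}Z(t,\eta,Y)-\theta|\le\gamma|t-\theta|\qquad\text{for all }t,\theta\in\Theta,\ \eta\in H .
\end{equation}
\end{definition}

The name is borrowed from Fisher scoring, where one adds the standardized score to $t$. In regular families that choice satisfies (\ref{contract}) for $t$ near $\theta$. We require it for all $t$, but allow any function of $Y$.

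To describe what can prevent this, let $D_t=\{(e,h):\ |e|=1,\ h\ge0,\ t+he\in\Theta\}$ for $t\in\Theta$, and put
\[
d_{t,\eta}(e,h)=\int_0^1e^T\nabla_\theta f_{t+uhe,\eta}\,du\ \in L_1(\mu).
\]
For $h>0$ this is the difference quotient $(f_{t+he,\eta}-f_{t,\eta})/h$.

\begin{definition}
An \emph{obstruction} on $\Theta$ consists of $t\in\Theta$, $\eta\in H$ and a probability measure $\alpha$ on $D_t$ with
\begin{equation}\label{obstruction}
\int e\,d_{t,\eta}(e,h)\,d\alpha(e,h)=0\qquad\mu\text{-a.e.}
\end{equation}
A \emph{blind prior} on $\Theta$ is a probability measure $\nu$ on $\Theta$, with mean $\bar\theta$ and positive variance, such that for some $\eta\in H$,
\begin{equation}\label{blind}
\int(\theta-\bar\theta)f_{\theta,\eta}\,d\nu(\theta)=0\qquad\mu\text{-a.e.}
\end{equation}
\end{definition}

Equation (\ref{blind}) says that the posterior mean of $\theta$ does not depend on $Y$. A blind prior gives an obstruction: take $t=\bar\theta$, write $\theta=t+he$, and let $\alpha$ be proportional to $h^2\nu$. Conversely, an obstruction gives priors of small variance that are nearly blind (Lemma~\ref{l.prior}).

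\begin{proposition}\label{p.alt}
Under Condition~\ref{c.smooth}, there is either a working response on $\Theta$ or an obstruction on $\Theta$, and not both. In the first case one can take a finite sum
\begin{equation}\label{finiteZ}
Z(t,\eta,y)=t+\sum_a\chi_a(t,\eta)\big(T_a(y)-\EE_{t,\eta}T_a\big),
\end{equation}
where the $T_a:\R\to\R^k$ are step functions and $(\chi_a)$ is a Lipschitz partition of unity.
\end{proposition}

We also need a bounded statistic whose mean determines the parameter.

\begin{lemma}\label{l.W}
Under Conditions~\ref{c.smooth} and~\ref{c.ident}, there is a vector-valued step function $W$ such that $\bar W(\psi)=\EE_\psi W(Y)$ satisfies
$|\psi-\psi'|\le|\bar W(\psi)-\bar W(\psi')|\le C|\psi-\psi'|$ on $\Theta\times H$.
\end{lemma}

See Appendix~\ref{app.model} for both proofs. The functions $Z$ and $W$ have finite descriptions. They are chosen once for the family and do not involve $n$, $p$ or the data.

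\section{The iterated Lasso estimator}\label{sec.est}

Let $Z$ be a working response of the form (\ref{finiteZ}); we may assume $\gamma\ge1/2$. Let $H_n$ be an $n^{-1}$-net of $H$ with $O(n^m)$ points.

\textbf{Iteration.} For each $\eta\in H_n$, start from $\Phi^{(0)}=0$ and compute
\begin{equation}\label{iter}
\Phi^{(q+1)}\in\argmin_\Phi\ \frac1n\sum_{i=1}^n\big|Z(\Pi\Phi^{(q)}x_i,\eta,Y_i)-\Phi x_i\big|^2+2\lambda\|\Phi\|_1 .
\end{equation}
Stop after $\lceil\log n/\log(1/\gamma)\rceil$ steps and call the result $\Phi(\eta)$.

\textbf{Selection.} Among the pairs $(\Phi(\eta),\eta)$, let $(\hat\Phi,\hat\eta)$ minimize
\begin{equation}\label{critdef}
\crit(\Phi,\eta)=\frac1n\sum_{i=1}^n\Big(\big|W(Y_i)-\bar W(\Pi\Phi x_i,\eta)\big|^2+|\Phi x_i-\Pi\Phi x_i|^2\Big)+\lambda\|\Phi\|_1 .
\end{equation}

Problem (\ref{iter}) splits into $k$ ordinary Lasso problems, which are convex quadratic programs. Their responses may be rounded to accuracy $1/n$ without affecting the proof below. The non-convex function (\ref{critdef}) is only evaluated. Hence the estimator is computable in polynomial time.

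\section{General theory for polynomial-time estimation}\label{sec.theory}

\subsection{Oracle inequality}\label{subsec.oracle}

Define
\begin{align*}
\err(\Phi,\eta)&=\|\Phi-\Phi_0\|_n^2+|\eta-\eta_0|^2+\lambda\|\Phi-\Phi_0\|_1,\\
\calR&=\lambda^2+\min\{\kappa^2s\lambda^2,\ \lambda\|\Phi_0\|_1\}.
\end{align*}
If Condition~\ref{c.re} is not assumed, the first term of the minimum is omitted.

\begin{theorem}[Oracle result for fixed design]\label{th.oracle}
Assume Conditions~\ref{c.smooth} and~\ref{c.ident}. There are constants $c_0\ge1$ and $C$ such that, for $\lambda\ge c_0\lambda_0$, the following hold with probability at least $1-(p\vee n)^{-2}$.
\begin{enumerate}
\item[(i)] Every global minimizer of (\ref{critdef}) over $\R^{k\times p}\times H$ satisfies $\err\le C\calR$.
\item[(ii)] If there is no obstruction on $\Theta$, the iterated Lasso satisfies $\err(\hat\Phi,\hat\eta)\le C\calR$.
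\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.upper}. With $\lambda=c_0\lambda_0$ and $s\ge1$, the bound is of order $\kappa^2s\log(p\vee n)/n$. Neither $s$ nor $\kappa$ has to be known, and there is no restriction such as $s\le\sqrt n$. Part (i) is a variant of the theorem of \citet{sbg}. We include it to show that the rate is statistically attainable in every family, so that the lower bounds below are purely computational.

\subsection{High-dimensional consistency}\label{subsec.consist}

By Theorem~\ref{th.oracle}(i), a global minimizer is consistent on every design when $(1\vee\|\Phi_0\|_1)\lambda_0\to0$. This weaker guarantee can survive an obstruction.

\begin{theorem}[Consistency]\label{th.consist}
Assume Conditions~\ref{c.smooth} and~\ref{c.ident}, and that there is no blind prior on $\Theta$. For every $\eps>0$ there are $c_\eps>0$ and a polynomial-time estimator $(\hat\theta_1,\ldots,\hat\theta_n)$ with the following property. Given a bound $B\ge1\vee\|\Phi_0\|_1$ with $B\lambda_0\le c_\eps$, it satisfies
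\[
\frac1n\sum_{i=1}^n|\hat\theta_i-\theta_i|^2\le\eps
\]
with probability at least $1-(p\vee n)^{-2}$.
\end{theorem}

The estimator is a soft regression tree whose splits are found by linear programming. Appendix~\ref{app.upper} gives the construction and the proof.

\subsection{Computational lower bounds}\label{subsec.lower}

For the converse statements we use more smoothness.

\begin{condition}\label{c.env}
For each $\eta\in H$ and each $y$, the function $\theta\mapsto f_{\theta,\eta}(y)$ is ten times continuously differentiable. For each $\eta$ and each compact subset of $U$ there is a function $G\ge1$, with all moments finite under $\mu$, such that on this subset $f_{\theta,\eta}\ge1/G$ and all $\theta$-derivatives of orders $0,\ldots,10$ are bounded by $G$. One can sample from $\mu$ and evaluate these derivatives in polynomial time.
\end{condition}

The hardness assumption concerns a binary matrix with $P$ columns and $\ell L$ rows, the rows being divided into $\ell$ known blocks of size $L$. Under the null hypothesis the entries are independent fair bits. Under the alternative one also picks a row from each block and a set of $s_0$ columns, uniformly at random, and sets the entries in their intersection to one.

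\begin{conjecture}
Let $L,P,s_0$ depend on $\ell\to\infty$, with $\ell L$ and $P$ polynomially related, $\ell=o(\sqrt{\ell L})$ and $s_0=o(\sqrt P)$. No randomized polynomial-time test has a sum of error probabilities at most $2/3$ for all large $\ell$.
\end{conjecture}

This is the $k$-part bipartite planted clique conjecture of \citet[Conjecture 2.3]{bb}. We use its non-uniform version: the test may receive advice of polynomial length that depends only on the dimensions.

\begin{theorem}[Lower bounds]\label{th.lower}
Assume Conditions~\ref{c.smooth} and~\ref{c.env} and Conjecture BPC. Let $0<\tau<1/10$, and let $\Theta'\subset U$ be a convex body containing $\Theta$ in its interior. Suppose that
\begin{enumerate}
\item[(a)] there is an obstruction on $\Theta$, and put $\eps_n=n^{-3/10}$; or
\item[(b)] there is a blind prior on $\Theta$, and put $\eps_n=1$.
\end{enumerate}
Let $\eta_0$ be the corresponding value of $\eta$. Let $\mathcal M_n$ be the set of models (\ref{model}) with $\Theta'$ in place of $\Theta$, with $p=kn^3+1$, satisfying Condition~\ref{c.re} with $\kappa=13$, and with
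\[
s\le3k\,\eps_n^{1/2}n^{3/4+\tau},\qquad\|\Phi_0\|_1\le\eps_n^{1/2}n^{1/4+\tau}.
\]
There is $c>0$ such that every randomized polynomial-time estimator satisfies
\[
\sup_{\mathcal M_n}\ \PP\Big(\frac1n\sum_{i=1}^n|\hat\theta_i-\theta_i|^2>c\,\eps_n\Big)\ge\frac12\qquad\text{for infinitely many }n .
\]
\end{theorem}

Appendix~\ref{app.lower} contains the proof. The estimator may know $\eta_0$, and its fitted values need not be linear in the covariates. With $\lambda=c_0\lambda_0$, both terms in the minimum defining $\calR$ are $O(\eps_n^{1/2}n^{-1/4+\tau}\log n)$ on $\mathcal M_n$. In case (a), a global minimizer thus has error $O(n^{-2/5+\tau}\log n)$, while efficient estimators cannot beat $n^{-3/10}$. In case (b), it has error $O(n^{-1/4+\tau}\log n)$, while efficient estimators are inconsistent.

\subsection{Classification}

Theorems~\ref{th.oracle}--\ref{th.lower} together give the following.

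\begin{corollary}\label{cor.class}
Assume Conditions~\ref{c.smooth}, \ref{c.ident} and~\ref{c.env} for all convex bodies $\Theta\subset U$, and Conjecture BPC. The family belongs to exactly one of three classes.
\begin{enumerate}
\item[I.] No $\Theta$ carries an obstruction. The iterated Lasso attains the oracle rate for every $\Theta$.
\item[II.] Some $\Theta$ carries an obstruction, but none carries a blind prior. Consistency in the sense of Theorem~\ref{th.consist} is attainable in polynomial time for every $\Theta$. For some $\Theta$, no polynomial-time estimator is within a factor $n^{0.09}$ of the oracle rate.
\item[III.] Some $\Theta$ carries a blind prior. For some $\Theta$, no polynomial-time estimator is consistent over models on which the oracle rate tends to zero polynomially.
\end{enumerate}
\end{corollary}

Section~\ref{sec.fmr} gives families in class I. The following examples show that the other two classes occur. In both, $k=1$, $m=0$, $\mu$ is uniform on $[0,2\pi)$, and Conditions~\ref{c.smooth} and~\ref{c.env} are immediate.

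\emph{Class III.} Consider circular regression with a damped phase,
\[
f_\theta(y)=1+e^{-\theta}\cos(y-\theta),\qquad\theta>0 .
\]
Condition~\ref{c.ident} holds because $\EE_\theta e^{\mathrm iY}=e^{(\mathrm i-1)\theta}/2$. Put $z_j=1+j\pi$ for $j=0,\ldots,3$, and $(w_0,w_1,w_2,w_3)=(1,e^\pi,1,e^\pi)$. Then
\[
w_0f_{z_0}+w_1f_{z_1}=1+e^\pi=w_2f_{z_2}+w_3f_{z_3}.
\]
With $t=1+3\pi/2$ and $\nu(z_j)\propto w_j/|z_j-t|$, we get $\int(\theta-t)f_\theta\,d\nu=0$. Integrating over $y$ shows that $t$ is the mean of $\nu$, so $\nu$ is blind.

\emph{Class II.} Let
\[
f_\theta(y)=1+\frac1{10}\sum_{j\ge2}\frac{\theta^j-\theta/2}{j!}\cos(jy),\qquad|\theta|<2 .
\]
The identity $\partial_\theta f_0+(f_1-f_0)=0$ is an obstruction at $t=0$. Suppose a compactly supported finite signed measure $\Lambda$ satisfies $\int f_\theta\,d\Lambda=0$. Then $\Lambda$ has total mass zero, and $\int\theta^jd\Lambda=b$ for all $j\ge2$, where $2b=\int\theta\,d\Lambda$. Hence $\theta^2\Lambda=b\delta_1$, and so $\Lambda=b(\delta_1-\delta_0)$. This gives $2b=b$ and $\Lambda=0$. Thus there is no blind prior, and the family is one-to-one. Its derivative never vanishes, since $2\theta=3\theta^2=1/2$ has no solution.

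\section{FMR models}\label{sec.fmr}

In the scale-invariant parameterization of \citet{sbg}, the mixture of $k$ Gaussian regressions has Lebesgue density
\begin{equation}\label{fmr}
f_{\theta,\eta}(y)=\sum_{r=1}^k\pi_r\frac{\rho_r}{\sqrt{2\pi}}\exp\Big(-\frac12(\rho_ry-\theta^{(r)})^2\Big),\qquad\eta=(\rho_1,\ldots,\rho_k,\pi_1,\ldots,\pi_{k-1}).
\end{equation}
Here $\rho_r>0$ is the inverse standard deviation of component $r$, the weights $\pi_r$ are positive, and $\theta^{(r)}$ is the $r$th coordinate of $\theta$.

\begin{theorem}[Oracle result for FMR models]\label{th.fmr}
Suppose that at every point of $\Theta\times H$ the pairs $(\theta^{(r)},\rho_r)$, $r=1,\ldots,k$, are distinct, and that no two points of $\Theta\times H$ differ only by a relabeling of the components. Then Conditions~\ref{c.smooth} and~\ref{c.ident} hold, and there is no obstruction on $\Theta$.

Consequently, under Condition~\ref{c.re} and with $\lambda=c_0\lambda_0$, the iterated Lasso satisfies
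\[
\frac1n\sum_{i=1}^n\mathrm{KL}\big(f_{\Phi_0x_i,\eta_0}\,\big\|\,f_{\hat\Phi x_i,\hat\eta}\big)+\err(\hat\Phi,\hat\eta)\le C\,\frac{\kappa^2(s\vee1)\log(p\vee n)}{n}
\]
with probability at least $1-(p\vee n)^{-2}$. Without Condition~\ref{c.re}, the same holds with $C\lambda_0(\|\Phi_0\|_1+\lambda_0)$ on the right.
\end{theorem}

See Appendix~\ref{app.fmr} for the proof. The main case is, for constants $K,g>0$,
\[
\Theta=[-K,K]^k,\qquad H=\{e^{-K}\le\rho_r\le e^K,\ \ \rho_{r+1}\ge\rho_r+g,\ \ \pi_r\ge e^{-K}\text{ for all }r\}.
\]
These are bounds of the kind used by \citet{sbg}, with the labels fixed by the order of the variances. The regression functions may cross, coincide or be negatives of each other, and no component has to dominate. The theorem also covers components of equal variance, provided that their indices keep a strict order on $\Theta$. Some restriction of this kind is needed for Condition~\ref{c.ident}, since the Fisher information is singular where two components coincide.

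Distinct variances help for the following reason. High frequencies of the density see only the narrowest component, and on a bounded interval high frequencies suffice to locate it. The components can then be peeled off in turn. The bound $K$ matters here. Suppose that two components have means $b_1u$ and $b_2u$ with $u\sim\calN(0,1)$, where $\pi_1b_1+\pi_2b_2=0$ and $b_1^2+\rho_1^{-2}=b_2^2+\rho_2^{-2}$. Then $\EE[u\mid Y]=0$. So blind priors of unbounded support exist even when the variances differ.

\section{Discussion}

For smooth likelihood models, the possibility of computing an estimator with Lasso-type guarantees is decided by the linear relations (\ref{obstruction}) and (\ref{blind}) among the densities. Non-convexity of the likelihood does not decide it. In particular, mixtures of Gaussian regressions with distinct variances admit a polynomial-time estimator with the full oracle inequality.

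The results have limits. The lower bounds rest on Conjecture BPC, they concern the worst case over designs, and we do not claim that their exponents are sharp. The functions $Z$ and $W$ and the constants come from compactness arguments, and may be large for wide index ranges or close variances. Finally, we attain the statistical guarantee of the penalized likelihood by a different estimator. We make no claim about computing its global optimum or about the limit of the EM algorithm.

\appendix

\section{Proofs for Section~\ref{sec.model}}\label{app.model}

A bounded measurable $T$ is the $\mu$-a.e.\ limit of uniformly bounded step functions $T_j$ with rational values and breakpoints. Then $\int T_jg\,d\mu\to\int Tg\,d\mu$, uniformly for $g$ in any compact subset of $L_1(\mu)$. We use this to pass to step functions.

\subsection{Proof of Proposition~\ref{p.alt}}

Let $Z$ be a working response. By (\ref{contract}), $\EE_{t,\eta}Z(t,\eta,Y)=t$ and
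\[
(\theta-t)^T\big(\EE_{\theta,\eta}Z(t,\eta,Y)-t\big)\ge(1-\gamma)|\theta-t|^2 .
\]
Thus $\int e^TZ(t,\eta,\cdot)\,d_{t,\eta}(e,h)\,d\mu\ge1-\gamma$ for $(e,h)\in D_t$ with $h>0$. Letting $h\downarrow0$ gives the same at $h=0$ for interior $t$, and continuity in $t$ extends it to all of $\Theta$. Integration against $\alpha$ now rules out (\ref{obstruction}).

Conversely, suppose there is no obstruction, and fix $(t,\eta)$. The map $(e,h)\mapsto e\,d_{t,\eta}(e,h)$ is continuous from the compact set $D_t$ to $L_1(\mu;\R^k)$. Its integrals against probability measures form a convex, weakly compact set that does not contain $0$. By the Hahn--Banach theorem, rescaling and approximation, there is a step function $T$ such that
\[
J(t',\eta',e,h)=\int e^TT\,d_{t',\eta'}(e,h)\,d\mu
\]
is at least $2$ when $(t',\eta')=(t,\eta)$. The function $J$ is continuous on the compact set $\{t'\in\Theta,\ \eta'\in H,\ (e,h)\in D_{t'}\}$. So the projection of $\{J\le1\}$ on $\Theta\times H$ is closed and misses $(t,\eta)$. For $(t',\eta')$ in a neighborhood of $(t,\eta)$, therefore,
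\[
(\theta-t')^T(\EE_{\theta,\eta'}T-\EE_{t',\eta'}T)\ge|\theta-t'|^2\qquad\text{for all }\theta\in\Theta .
\]
Cover $\Theta\times H$ by finitely many such neighborhoods, taken to be rational boxes, with functions $T_a$. Let $(\chi_a)$ be a subordinate partition of unity made of normalized piecewise linear functions. Put
\[
V(t,\eta,y)=\sum_a\chi_a(t,\eta)(T_a(y)-\EE_{t,\eta}T_a),\qquad v=\EE_{\theta,\eta}V(t,\eta,Y).
\]
Then $(\theta-t)^Tv\ge|\theta-t|^2$. By Condition~\ref{c.smooth}, $V$ is Lipschitz in $(t,\eta)$, and $|v|\le L|\theta-t|$ for some integer $L>1$. Hence
\[
|t+L^{-2}v-\theta|^2\le(1-L^{-2})|t-\theta|^2,
\]
and $Z=t+L^{-2}V$ is a working response of the form (\ref{finiteZ}). \qed

\subsection{Proof of Lemma~\ref{l.W}}

Consider the functions $\int_0^1e^T\nabla_\psi f_{\psi+uhe}\,du$, where $e\in\R^{k+m}$, $|e|=1$, $h\ge0$, and $\psi,\psi+he\in\Theta\times H$. They form a compact subset of $L_1(\mu)$, which by Condition~\ref{c.ident} does not contain $0$. Each member $g$ has a step function $T$ with $\int Tg\,d\mu>1$. By compactness, finitely many $T$ serve for all members. Take these as the coordinates of $W$. This gives the lower bound, and Condition~\ref{c.smooth} gives the upper bound. \qed

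\section{Proofs for Sections~\ref{subsec.oracle} and~\ref{subsec.consist}}\label{app.upper}

\subsection{Two auxiliary lemmas}

\begin{lemma}[The empirical process]\label{l.emp}
Let $F_i:\R^d\times\R\to[-L,L]$ be $L$-Lipschitz in the first argument, with $F_i(0,y)=0$. With probability at least $1-(p\vee n)^{-3}$, for all matrices $\Delta$ with $d$ rows,
\[
\Big|\frac1n\sum_{i=1}^n\big(F_i(\Delta x_i,Y_i)-\EE F_i(\Delta x_i,Y_i)\big)\Big|\le C_{L,d}\,\lambda_0(\|\Delta\|_1+\lambda_0).
\]
The same holds when the constant covariate $1$ is appended to the design.
\end{lemma}

\begin{proof}
Let $V_R$ be the supremum over $\|\Delta\|_1\le R$ of the centered average, without absolute value. The contraction inequality of \citet{maurer} states that, for $L$-Lipschitz functions $h_i$ on $\R^d$, independent random signs $\sigma_i,\sigma_{il}$ and any set of arrays $(v_{il})$,
\[
\EE\sup_v\sum_i\sigma_ih_i(v_i)\le\sqrt2\,L\,\EE\sup_v\sum_{i,l}\sigma_{il}v_{il}.
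\]
With symmetrization and the normalization of the design, it gives
\[
\EE V_R\le\frac{2\sqrt2LR}{n}\,\EE\max_{l,j}\Big|\sum_i\sigma_{il}x_{ij}\Big|\le4LR\sqrt{\frac{\log(2d(p+1))}{n}} .
\]
The functional Hoeffding inequality \citep[Theorem 3.26]{wain} states that $\PP(V_R\ge\EE V_R+u)\le\exp(-nu^2/(4b^2))$, where $b^2$ is the supremum over $\Delta$ of the average squared range of the summands. Here $b^2\le4L^2R^2$, because $|F_i(\Delta x_i,y)|\le L|\Delta x_i|$ and $\|\Delta\|_n\le\|\Delta\|_1$. For $u=12LR\lambda_0$ the probability is at most $(p\vee n)^{-9}$.

Apply this to $\pm F_i$ and to $R=2^j\lambda_0$, $0\le j\le\lceil\log_2n\rceil$. Since $\lambda_0^2\ge1/n$, a union bound proves the claim for $\|\Delta\|_1\le1/\lambda_0$. For larger $\Delta$ it follows from $|F_i|\le L$.
\end{proof}

\begin{lemma}[The penalty]\label{l.pen}
For all $\Delta$ and $a>0$,
\[
\lambda\big(\|\Phi_0\|_1-\|\Phi_0+\Delta\|_1\big)+\frac\lambda2\|\Delta\|_1\le a\|\Delta\|_n^2+(2+1/a)\calR .
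\]
\end{lemma}

\begin{proof}
By the triangle inequality, the left side is at most $2\lambda\|\Phi_0\|_1$, and also at most $\frac\lambda2(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)$. If the latter is positive, Condition~\ref{c.re} bounds it by $\frac32\lambda\kappa\sqrt s\,\|\Delta\|_n\le a\|\Delta\|_n^2+\kappa^2s\lambda^2/a$.
\end{proof}

\subsection{Proof of Theorem~\ref{th.oracle}}

\textbf{Step 1: the criterion.} Write $\Delta=\Phi-\Phi_0$ and $w_i=\bar W(\Pi\Phi x_i,\eta)-\bar W(\theta_i,\eta_0)$. Then
\begin{align*}
\crit(\Phi,\eta)-\crit(\Phi_0,\eta_0)={}&\frac1n\sum_i\big(|w_i|^2+|\Phi x_i-\Pi\Phi x_i|^2\big)\\
&-\frac2n\sum_i\big(W(Y_i)-\EE W(Y_i)\big)^Tw_i+\lambda(\|\Phi\|_1-\|\Phi_0\|_1).
\end{align*}
By Lemma~\ref{l.W}, the first term lies between $\frac12\|\Delta\|_n^2+|\eta-\eta_0|^2$ and $C(\|\Delta\|_n^2+|\eta-\eta_0|^2)$. For the second, regard $\eta-\eta_0$ as the coefficient of a constant covariate, and extend $\bar W$ to all $\eta$ by projecting onto $H$. Lemma~\ref{l.emp} bounds its absolute value, uniformly, by $C_1\lambda_0(\|\Delta\|_1+|\eta-\eta_0|+\lambda_0)$. Take $c_0\ge4C_1$ and apply Lemma~\ref{l.pen} with $a=1/4$. This gives, for all $(\Phi,\eta)$,
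\begin{equation}\label{sandwich}
\tfrac14\err(\Phi,\eta)-C\calR\le\crit(\Phi,\eta)-\crit(\Phi_0,\eta_0)\le C\err(\Phi,\eta)+C\calR .
\end{equation}
Part (i) follows. For part (ii), (\ref{sandwich}) shows that it suffices to find one candidate with $\err\le C\calR$. Fix a point $\eta\in H_n$ with $|\eta-\eta_0|\le1/n$. This point is not random.

\textbf{Step 2: bias and noise.} For $v\in\R^k$ write
\[
Z(\Pi(\theta_i+v),\eta,Y_i)-\theta_i=b_i(v)+\zeta_i(v),
\]
where $b_i(v)$ is the expectation of the left side. By (\ref{contract}), the Lipschitz property of $Z$ and the fact that $\Pi$ is non-expansive,
\begin{equation}\label{bias}
|b_i(v)|\le\gamma|v|+C/n .
\end{equation}
The noise $\zeta_i(v)$ is Lipschitz in $v$ and bounded by a constant $A$. Put $a=(1-\gamma)/6$, and let $[v']$ be the projection of $v'\in\R^k$ onto the centered ball of radius $R=A/(4a)$. Then
\[
|\zeta_i(v)^T(v'-[v'])|\le A(|v'|-R)_+\le a|v'|^2 .
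\]
The function $(v,v')\mapsto\zeta_i(v)^T[v']$ is bounded, Lipschitz and centered, and it vanishes at the origin. So Lemma~\ref{l.emp} gives, simultaneously for all $\Delta$ and $\Delta'$,
\begin{equation}\label{noise}
\frac1n\sum_i\zeta_i(\Delta x_i)^T\Delta'x_i\le C_2\lambda_0(\|\Delta\|_1+\|\Delta'\|_1+\lambda_0)+a\|\Delta'\|_n^2 .
\end{equation}

\textbf{Step 3: contraction.} Let $\Delta=\Phi^{(q)}-\Phi_0$ and $\Delta'=\Phi^{(q+1)}-\Phi_0$. The first-order condition for (\ref{iter}), in the direction of $\Phi_0$, yields
\[
\|\Delta'\|_n^2\le\frac1n\sum_i\big(b_i(\Delta x_i)+\zeta_i(\Delta x_i)\big)^T\Delta'x_i+\lambda\big(\|\Phi_0\|_1-\|\Phi_0+\Delta'\|_1\big).
\]
By (\ref{bias}), the bias contributes at most $\frac\gamma2\|\Delta\|_n^2+(\frac\gamma2+a)\|\Delta'\|_n^2+C/n^2$. Use (\ref{noise}) for the noise and Lemma~\ref{l.pen} for the penalty. Since $1-\gamma/2-3a=1/2$, we obtain
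\[
\tfrac12\|\Delta'\|_n^2+(\tfrac\lambda2-C_2\lambda_0)\|\Delta'\|_1\le\tfrac\gamma2\|\Delta\|_n^2+C_2\lambda_0\|\Delta\|_1+C\calR .
\]
Take $c_0\ge8C_2$ and recall that $\gamma\ge1/2$. Then $E_q=\frac12\|\Phi^{(q)}-\Phi_0\|_n^2+\frac\lambda4\|\Phi^{(q)}-\Phi_0\|_1$ satisfies $E_{q+1}\le\gamma E_q+C\calR$.

We have $\|\Phi_0\|_n\le C$, so Lemma~\ref{l.pen} with $\Delta=-\Phi_0$ gives $E_0\le C(1+\calR)$. At the last step $\gamma^q\le1/n\le\calR$, and therefore $\err(\Phi(\eta),\eta)\le C\calR$. Lemma~\ref{l.emp} was used twice, which gives the stated probability. \qed

\subsection{Proof of Theorem~\ref{th.consist}}

It suffices to obtain error $C\eps$, with $C$ independent of $\eps\le1$.

\textbf{Step 1: test functions.} The pairs $(\nu,\eta)$, where $\nu$ is a prior on $\Theta$ with variance at least $\eps$ and $\eta\in H$, form a compact set in the weak topology. None of them satisfies (\ref{blind}). So for each there are a coordinate $r$ and a step function $T$, $|T|\le1$, with $\Cov_\nu(\theta^{(r)},\EE_{\theta,\eta}T)\ne0$. This covariance is continuous in $(\nu,\eta)$. Put $K=1\vee\max_\Theta|\theta|$. By compactness there are a finite set $\mathcal T$ of such functions and a number $b>0$ such that
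\begin{equation}\label{weak}
\max_{r,\ T\in\mathcal T}|\Cov_\nu(\theta^{(r)},\EE_{\theta,\eta}T)|\ge2Kb\qquad\text{whenever }\Var_\nu\theta\ge\eps .
\end{equation}

\textbf{Step 2: the estimator.} Let
\[
\mathcal F=\{\phi\in\R^p:\ \|\phi\|_1\le B,\ |\phi^Tx_i|\le1\text{ for all }i\}.
\]
This set contains the rows of $\pm\Phi_0/K$. We grow a binary tree of depth $M=\lceil|\mathcal T|/(b^2\eps)\rceil$. Its nodes are weight vectors $\omega\in[0,1]^n$, and the root is $(1,\ldots,1)$. Write $\EE_\omega$, $\Var_\omega$ and $\Cov_\omega$ for averages over $i$ with weights proportional to $\omega_i$. Nodes with $\omega=0$ are discarded.

At the node $\omega$, choose $(\phi,T)\in\mathcal F\times\mathcal T$ to maximize $\Cov_\omega(\phi^Tx_i,T(Y_i))$. This takes $|\mathcal T|$ linear programs. The two children have weights $\omega_i(1\pm\phi^Tx_i)/2$. At a leaf $\omega$, let $(t_\omega,\eta_\omega)$ minimize $|\bar W(t,\eta)-\EE_\omega W(Y_i)|$ over an $n^{-1}$-net of $\Theta\times H$. Finally, set $\hat\theta_i=\sum_\omega\omega_it_\omega$, summing over the leaves.

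\textbf{Step 3: sampling errors.} Let $[\cdot]$ denote clipping to $[-1,1]$. Apply Lemma~\ref{l.emp} to the functions
\[
T(y)\,[v_0]\prod_{j=1}^q\frac{1+[v_j]}2,\qquad0\le q\le M,
\]
where $T$ is in $\mathcal T$ or is a coordinate of $W$. Take $v_0=1$ from the constant covariate and $v_j=\phi_j^Tx_i$ with $\phi_j\in\mathcal F$. For every node that any choice of splits could produce, we get
\[
\Big|\frac1n\sum_i\omega_i(T(Y_i)-\bar T_i)\Big|\le C_\eps B\lambda_0,\qquad\bar T_i=\EE T(Y_i).
\]
The weights $\omega_i\phi^Tx_i$ are differences of two such nodes.

Call $\omega$ heavy if $n^{-1}\sum_i\omega_i\ge\eps2^{-M}$. If $c_\eps$ is small enough, then $1/n\le\eps$, and the following holds with the stated probability. At every heavy node, replacing the statistics of $Y_i$ by their expectations changes $\EE_\omega W(Y_i)$ by at most $\sqrt\eps$, and changes each covariance in Step 2 by at most $b/2$. Fix such data. By (\ref{weak}), at a heavy internal node with $\Var_\omega\theta_i\ge\eps$, the chosen pair satisfies $\Cov_\omega(\phi^Tx_i,\bar T_i)\ge b$.

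\textbf{Step 4: variance reduction.} Draw $I$ uniformly from $\{1,\ldots,n\}$. Follow a random path $N_0,\ldots,N_M$ from the root, choosing the sign $\sigma=\pm1$ at each node with probability $(1\pm\phi^Tx_I)/2$. Given $N_q=\omega$, the law of $I$ is proportional to $\omega$.

For each $T\in\mathcal T$, the sequence $m_q^T=\EE[\bar T_I\mid N_q]$ is a martingale bounded by one. At the node $\omega$,
\[
\Cov_\omega(\phi^Tx_i,\bar T_i)^2=\EE[\sigma(m^T_{q+1}-m^T_q)\mid N_q=\omega]^2\le\EE[(m^T_{q+1}-m^T_q)^2\mid N_q=\omega].
\]
Summing over $q$ and $T$ gives
\[
b^2\sum_{q<M}\PP\big(N_q\text{ is heavy and }\Var(\theta_I\mid N_q)\ge\eps\big)\le|\mathcal T| .
\]
So one of these probabilities is at most $\eps$. Also $\PP(N_q\text{ is not heavy})\le\eps$ for every $q\le M$. Since $\EE\Var(\theta_I\mid N_q)$ is non-increasing in $q$, we conclude that $\EE\Var(\theta_I\mid N_M)\le C\eps$.

At a heavy leaf, $\EE_\omega W(Y_i)$ is within $C(\Var_\omega\theta_i)^{1/2}+\sqrt\eps$ of $\bar W(\EE_\omega\theta_i,\eta_0)$. Lemma~\ref{l.W} then gives $|t_\omega-\EE_\omega\theta_i|^2\le C(\Var_\omega\theta_i+\eps)$. By Jensen's inequality,
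\[
\frac1n\sum_i|\hat\theta_i-\theta_i|^2\le\EE|t_{N_M}-\theta_I|^2\le C\eps .\tag*{\qed}
\]

\section{Proofs for Section~\ref{subsec.lower}}\label{app.lower}

We drop $\eta_0$ from the notation, write $\eps=\eps_n$, and let $n=\ell^2$ be large. Set
\[
\delta^2=\eps^{1/2}n^{-1/4},\quad s_0=\lceil\delta^2n^{1+\tau}\rceil,\quad B=\delta\sqrt{s_0},\quad L=\lceil n^{1/2+\tau/2}\rceil,\quad P=n^3 .
\]
Conjecture BPC applies to these values. In both cases of the theorem,
\begin{equation}\label{scales}
n\delta^{10}\to0,\qquad\delta^2=o(\eps),\qquad\ell\delta^4=\eps,\qquad B^2\sim\eps n^{1/2+\tau},\qquad\eps L\ge1 .
\end{equation}

Let $\chi:\R^k\to[0,1]$ be smooth, equal to one on $\Theta'$, and compactly supported in $U$. Replace $f_\theta$ by $\chi(\theta)f_\theta+1-\chi(\theta)$. This changes nothing on $\Theta'$. The family is now defined on all of $\R^k$, and the bounds of Condition~\ref{c.env} hold there with a single function $G$.

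\subsection{A nearly blind prior}

\begin{lemma}\label{l.prior}
There is a prior $\nu$, supported on polynomially many points within distance $o(1)$ of $\Theta$, whose mean $\bar\theta$ and variance satisfy
\[
c\eps\le\Var_\nu\theta\le C\eps,\qquad\Big|\int(\theta-\bar\theta)f_\theta\,d\nu\Big|\le C\delta^2G\quad\mu\text{-a.e.}
\]
\end{lemma}

\begin{proof}
In case (b), start from the blind prior. In case (a), put $h_0=n^{-1/10}$, so that $\eps=h_0^3$ and $\delta^2=h_0^4$. Draw $(e,h)$ from $\alpha$ and let $h'=h\vee h_0$. Set $v=h'e$ with probability $h_0^3/h'^2$, and $v=0$ otherwise. Let $\theta=t+v$. Then $\EE|v|^2=h_0^3$ and $\EE|v|\le h_0^2$, which gives the variance bounds. Moreover,
\[
\EE[(\theta-\bar\theta)f_\theta]=h_0^3\int e\,d_t(e,h')\,d\alpha-\EE[v]\,\EE[f_{t+v}-f_t].
\]
We have $|d_t(e,h')-d_t(e,h)|\le Ch_0G$. By (\ref{obstruction}), the first term is therefore bounded by $Ch_0^4G$. The second is bounded by $C(\EE|v|)^2G\le Ch_0^4G$.

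In either case, round $\theta$ to a grid of mesh $1/n$. This changes the variance by $O(1/n)$ and the integral by $O(G/n)$, and $1/n=o(\delta^2)$.
\end{proof}

The prior $\nu$ is the advice used by the test. It suffices to give its weights to inverse polynomial accuracy.

\subsection{Anticipating Gaussian noise in the index}

The reduction will add $\calN(0,\delta^2I_k)$ noise to the index after the response has been drawn. The response must nevertheless follow the model at the noisy index. We arrange this by inverting the heat equation to finite order. Let $\mathcal L$ be the Laplacian in $\theta$, and define
\[
g_\theta=\sum_{j=0}^4\frac{(-\delta^2\mathcal L)^j}{j!}f_\theta,\qquad\tilde g_\theta=\min\{\max\{g_\theta,f_\theta/2\},\,2f_\theta\}.
\]
Under the \emph{base law}, $\theta\sim\nu$, the vector $\xi$ is $\calN(0,I_k)$ conditioned on $|\xi|\le\log n$, and $Y\sim\mu$, all independently. Let $Q$ be the probability law of $(\theta,\xi,Y)$ whose density with respect to the base law is proportional to $\tilde g_{\theta+2\delta\xi}(Y)$. Put $a=\theta+\delta\xi$, and note that $|a|\le C$.

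\begin{lemma}\label{l.Q}
Under $Q$ the following hold.
\begin{enumerate}
\item[(i)] Let $\xi'\sim\calN(0,I_k)$ be independent of $(\theta,\xi,Y)$. Then $(a+\delta\xi',Y)$ is within total variation distance $C\delta^{10}$ of a pair $(u,Y^*)$ with $u\sim\nu*\calN(0,2\delta^2I_k)$ and $Y^*\mid u\sim f_u$.
\item[(ii)] Given $Y=y$, the density of $(\theta,\xi)$ with respect to its base law lies between $1/(4G^2(y))$ and $4G^2(y)$. Each moment of $G(Y)$ is bounded uniformly in $n$.
\item[(iii)] $|\EE[a\mid Y]-\bar\theta|\le C\delta^2G^2(Y)$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\int g_\theta\,d\mu=1$ and $|g_\theta-f_\theta|\le C\delta^2G$. Since $f_\theta\ge1/G$, the functions $\tilde g_\theta$ and $g_\theta$ differ only where $2C\delta^2G^2>1$, and there by at most $C\delta^2G$. Hence $|\tilde g_\theta-g_\theta|\le C'\delta^{10}G^9$. The conditioning on $|\xi|\le\log n$ removes a probability smaller than any power of $1/n$. So, at a cost $O(\delta^{10})$ in total variation, we may replace $Q$ by the signed measure with density $g_{\theta+2\delta\xi}(y)$ and unconditioned Gaussian $\xi$.

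Put $u=\theta+\delta(\xi+\xi')$, so that $\theta+2\delta\xi=u+\delta(\xi-\xi')$. Under the product measure, $\xi-\xi'\sim\calN(0,2I_k)$ is independent of $u$. Hence the density of $(u,Y)$ with respect to $(\nu*\calN(0,2\delta^2I_k))\otimes\mu$ is $\EE g_{u+\delta(\xi-\xi')}(y)$, with $u$ held fixed. Taylor's formula gives, for $0\le j\le4$,
\[
\EE\,\mathcal L^jf_{u+\delta(\xi-\xi')}=\sum_{i=0}^{4-j}\frac{\delta^{2i}}{i!}\mathcal L^{i+j}f_u+O(\delta^{10-2j}G).
\]
Multiply by $(-\delta^2)^j/j!$ and sum. By the binomial theorem, the terms with $1\le i+j\le4$ cancel. What remains is $f_u+O(\delta^{10}G)$, which proves (i).

Part (ii) follows from $1/(2G)\le\tilde g\le2G$ and the fact that the normalizing constant of $Q$ tends to one.

For (iii), write $\EE_0$ for expectation over $(\theta,\xi)$ under the base law. Then
\[
\EE[a\mid Y=y]-\bar\theta=\frac{\EE_0[(\theta-\bar\theta+\delta\xi)\,\tilde g_{\theta+2\delta\xi}(y)]}{\EE_0\,\tilde g_{\theta+2\delta\xi}(y)} .
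\]
The denominator is at least $1/(2G(y))$. In the numerator, insert
\[
\tilde g_{\theta+2\delta\xi}=f_\theta+2\delta\xi^T\nabla f_\theta+O\big(\delta^2(1+|\xi|^2)G\big).
\]
The terms of first order in $\delta$ vanish, because $\xi$ is centered and independent of $\theta$. So the numerator is $\int(\theta-\bar\theta)f_\theta\,d\nu+O(\delta^2G)$, and Lemma~\ref{l.prior} applies.
\end{proof}

To sample from $Q$, propose from the base law and accept with probability $1\wedge\tilde g/(2n)$. The same rule with $y$ fixed samples exactly from $Q(\cdot\mid Y=y)$ when $G(y)\le n$, with acceptance probability at least $1/(4n^2)$. Stop after $n^3$ trials. Since $G$ has all moments, the total error over polynomially many draws is $o(1)$, and we ignore it below.

\subsection{Proof of Theorem~\ref{th.lower}}

The constant $c$ is fixed in Step 4. Suppose that some polynomial-time estimator has error at most $c\eps$ with probability above $1/2$, on every model in $\mathcal M_n$ and for all large $n$. By projection, we may assume that its outputs lie in a fixed ball containing $\Theta'$. We construct a test that contradicts Conjecture BPC. Under the alternative, let $S_0$ be the set of planted columns and $j_b$ the planted row in block $b$.

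\textbf{Step 1: Gaussianization.} Let $\beta=1/\log n$, let $\varphi$ be the standard normal density, and put $w(z)=\min\{\varphi(z-\beta),2\varphi(z)\}$. Replace each entry $1$ of the matrix by a draw with density proportional to $w$, and each entry $0$ by a draw with density proportional to $2\varphi-w$. Both can be obtained by rejection from $\varphi$.

We have $w(z)=\varphi(z-\beta)$ for $z\le(\log2)/\beta$. So, with an error smaller than any power of $1/n$, a fair bit becomes $\calN(0,1)$ and a planted entry becomes $\calN(\beta,1)$. Up to $o(1)$ in total variation, block $b$ is now an $L\times P$ standard Gaussian matrix $M_b$. Under the alternative, $\beta1_{S_0}^T$ is added to its row $j_b$.

\textbf{Step 2: responses and candidate indices.} Split $\{1,\ldots,n\}$ into $\ell$ groups $I_b$ of size $\ell$. Independently for each $i$, draw $Y_i$ from its marginal law under $Q$. Then draw $a_{i1},\ldots,a_{iL}$ independently from the law of $a$ given $Y=Y_i$. Let $A_b$ be the $k\ell\times L$ matrix whose $j$th column stacks the vectors $a_{ij}-\bar\theta$, $i\in I_b$. We claim that, with probability tending to one,
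\begin{equation}\label{opnorm}
\max_b\|A_b\|_{\mathrm{op}}\le\Gamma:=\beta B .
\end{equation}
By Lemma~\ref{l.Q}(ii), $\max_iG(Y_i)\le n^{\tau/20}$ with probability tending to one. Condition on such responses. All columns of $\EE A_b$ are equal, so Lemma~\ref{l.Q}(iii) and (\ref{scales}) give
\[
\|\EE A_b\|_{\mathrm{op}}\le C\delta^2n^{\tau/10}\sqrt{\ell L}=Cn^{\tau/10}\sqrt{\eps L}.
\]
This is the step that needs the prior to be nearly blind.

The matrix $A_b-\EE A_b$ is a sum of independent centered matrices $E_{ij}$, one for each $a_{ij}$, with norms at most a constant $R$. The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} states that
\[
\PP\Big(\Big\|\sum E_{ij}\Big\|_{\mathrm{op}}\ge z\Big)\le(k\ell+L)\exp\Big(-\frac{z^2/2}{V+Rz/3}\Big),
\]
where $V$ is the larger of the operator norms of $\sum\EE E_{ij}E_{ij}^T$ and $\sum\EE E_{ij}^TE_{ij}$. By Lemma~\ref{l.Q}(ii), $\Var(a\mid Y)\le C\eps G^2(Y)$, so $V\le C\eps Ln^{\tau/10}$. With a union bound over $b$, we get, with probability tending to one,
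\[
\max_b\|A_b\|_{\mathrm{op}}\le Cn^{\tau/10}\sqrt{\eps L}\,\log n\le C\eps^{1/2}n^{1/4+7\tau/20}\log n=o(\Gamma).
\]
This proves (\ref{opnorm}). If (\ref{opnorm}) fails, the test accepts the null hypothesis.

\textbf{Step 3: the design and the test.} With fresh standard Gaussian $k\ell\times P$ matrices $M_b'$, form
\[
\Gamma^{-1}A_bM_b+(I-\Gamma^{-2}A_bA_b^T)^{1/2}M_b' .
\]
Cut this matrix into $k\times P$ matrices $X_i$, $i\in I_b$. Given $A_b$, its noise part has independent standard normal entries. Thus, up to $o(1)$ in total variation, jointly with all $Y_i$, all $a_{ij}$ and the planted positions,
\begin{equation}\label{ideal}
X_i=\begin{cases}N_i&\text{under the null hypothesis},\\ B^{-1}(a_{ij_b}-\bar\theta)1_{S_0}^T+N_i&\text{under the alternative}.\end{cases}
\end{equation}
Here the $N_i$ are independent standard Gaussian matrices, independent of those variables. We work with (\ref{ideal}) from now on.

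Put $x_i=\frac12(1,\mathrm{vec}\,X_i)\in\R^p$, and run the estimator on $(x_i,Y_i)_{i\le n}$. The test rejects if
\begin{equation}\label{test}
\sum_{b=1}^\ell\ \min_{j\le L}\ \sum_{i\in I_b}|\hat\theta_i-a_{ij}|^2\le4c\,\eps n .
\end{equation}

\textbf{Step 4: the null hypothesis.} Given the responses, the $\hat\theta_i$ are independent of the $a_{ij}$. Condition on the responses and the $\hat\theta_i$. For a suitable constant $G_0$, with probability tending to one, at least half of the responses satisfy $G(Y_i)\le G_0$. For these $i$, Lemma~\ref{l.Q}(ii) gives $\EE|\hat\theta_i-a_{ij}|^2\ge\Var_\nu\theta/(4G_0^2)$.

Fix one value of $j$ for each block. The resulting sum in (\ref{test}) has independent, bounded, non-negative terms. By Lemma~\ref{l.prior} its mean is at least $8c\eps n$, if $c>0$ is small enough. This fixes $c$, independently of the estimator. Chernoff's bound shows that the sum is at most $4c\eps n$ with probability at most $\exp(-c'\eps n)$. There are $L^\ell=\exp(O(\sqrt n\log n))$ choices, and $\eps n\ge n^{7/10}$. So the test rejects with probability $o(1)$.

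\textbf{Step 5: the data under the alternative.} Condition on $S_0$ and the $j_b$. The pairs $(a_{ij_b},Y_i)$, $i\in I_b$, $b\le\ell$, are independent, with the law of $(a,Y)$ under $Q$. Put $v=1_{S_0}/\sqrt{s_0}$ and $u_i=a_{ij_b}+\delta N_iv$. Since $B=\delta\sqrt{s_0}$,
\begin{equation}\label{decomp}
X_i=\delta^{-1}(u_i-\bar\theta)v^T+N_i(I-vv^T),\qquad u_i=\bar\theta+\delta X_iv .
\end{equation}
The matrix $N_i(I-vv^T)$ is independent of $(u_i,Y_i)$. The second identity says that $u_i=\Phi_0x_i$, for a matrix $\Phi_0$ with at most $k(s_0+1)$ non-zero entries and $\|\Phi_0\|_1=2\|\bar\theta\|_1+2kB$. These values satisfy the bounds that define $\mathcal M_n$.

Let $\PP^*$ be the law of the data obtained from (\ref{decomp}) when the $(u_i,Y_i)$ are replaced by independent copies of $(u,Y^*)$ from Lemma~\ref{l.Q}(i). The total variation distance between the two laws is $O(n\delta^{10})=o(1)$. Under $\PP^*$, given the design, the responses are independent with densities exactly $f_{\Phi_0x_i}$.

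\textbf{Step 6: the design is admissible.} We show that the model lies in $\mathcal M_n$ with $\PP^*$-probability tending to one. First, all $u_i$ lie in $\Theta'$ with such probability, because $\delta\sqrt{\log n}\to0$.

Next, under $\PP^*$ we can write
\[
X_i=\big(\delta^{-1}(\vartheta_i-\bar\theta)+\xi_i\big)v^T+N_i',
\]
with independent $\vartheta_i\sim\nu$, $\xi_i\sim\calN(0,I_k)$ and standard Gaussian $N_i'$. Let $\mathbf X$ and $\mathbf N$ be the matrices with rows $\mathrm{vec}\,X_i$ and $\mathrm{vec}\,N_i'$. Since $B$ and $s_0$ tend to infinity, each column of $\mathbf X$ has independent, centered, uniformly sub-Gaussian entries of variance $1+o(1)$. With probability tending to one, all column means are therefore $O(\lambda_0)$, and all column mean squares are at most $4$. The latter is the required normalization.

The columns of $\mathbf X-\mathbf N$ and the vector $\mathbf 1$ span a space of dimension at most $k+1$, which is independent of $\mathbf N$. Projecting onto its orthogonal complement turns $\mathbf X$ into a standard Gaussian matrix $\mathbf N_0$ with $n'\ge n-k-1$ rows. By \citet[Theorem 1]{rwy}, with probability at least $1-C\exp(-c'n')$,
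\[
|\mathbf N_0z|\ge\tfrac14\sqrt{n'}\,|z|-9\sqrt{\log p}\,\|z\|_1\qquad\text{for all }z\in\R^{kP}.
\]
For $z_0\in\R$, put $F=|z_0\mathbf 1+\mathbf Xz|/\sqrt n$. The last display gives $|z|\le5F+C\lambda_0\|z\|_1$. Averaging the coordinates of $z_0\mathbf 1+\mathbf Xz$ gives $|z_0|\le F+C\lambda_0\|z\|_1$. Apply both bounds to each row of a matrix $\Delta$, and recall the factor $\frac12$ in $x_i$. We obtain
\[
\|\Delta\|_2\le12\|\Delta\|_n+C\lambda_0\|\Delta\|_1 .
\]
On the cone of Condition~\ref{c.re}, $\|\Delta\|_1\le7\sqrt s\,\|\Delta\|_2$. Since $s\lambda_0^2\to0$, that condition holds with $\kappa=13$.

\textbf{Step 7: conclusion.} By Steps 5 and 6 and the assumption on the estimator, under the alternative $\sum_i|\hat\theta_i-u_i|^2\le c\eps n$ with probability at least $1/2-o(1)$. Also
\[
\sum_b\sum_{i\in I_b}|u_i-a_{ij_b}|^2=\delta^2\sum_i|N_iv|^2=O_P(\delta^2n)=o_P(\eps n).
\]
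So (\ref{test}) holds with probability at least $1/2-o(1)$. The two error probabilities sum to at most $1/2+o(1)$, which contradicts Conjecture BPC. \qed

\section{Proofs for Section~\ref{sec.fmr}}\label{app.fmr}

The following fact is in the spirit of \citet{bruni}.

\begin{lemma}\label{l.gauss}
Let $\Lambda_1,\ldots,\Lambda_J$ be compactly supported Schwartz distributions on $\R$, and let $0<\sigma_1<\cdots<\sigma_J$. If $\sum_j\Lambda_j*\calN(0,\sigma_j^2)=0$, then every $\Lambda_j$ is zero.
\end{lemma}

\begin{proof}
The Fourier transforms $\hat\Lambda_j$ grow at most polynomially on $\R$, and
\[
\hat\Lambda_1(\omega)=-\sum_{j>1}\hat\Lambda_j(\omega)\exp\big(-(\sigma_j^2-\sigma_1^2)\omega^2/2\big).
\]
So $\hat\Lambda_1$ has Gaussian decay, and $\Lambda_1$ is a real analytic function. As its support is compact, it vanishes. Continue by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{th.fmr}}

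\textbf{Conditions \ref{c.smooth} and \ref{c.ident}.} The first is clear. Let $m_r=\theta^{(r)}/\rho_r$ and $v_r=\rho_r^{-2}$ be the component means and variances. By Lemma~\ref{l.gauss}, the density determines the set of triples $(\pi_r,m_r,v_r)$. So the parameterization is one-to-one. A directional derivative of the density has the form
\[
\sum_r\big(\dot\pi_r\delta_{m_r}-\pi_r\dot m_r\delta'_{m_r}+\tfrac12\pi_r\dot v_r\delta''_{m_r}\big)*\calN(0,v_r).
\]
Components with equal variance have distinct means. By Lemma~\ref{l.gauss}, the derivative vanishes only if all $\dot\pi_r,\dot m_r,\dot v_r$ do.

\textbf{No obstruction.} Suppose that $(t,\eta,\alpha)$ satisfies (\ref{obstruction}). Fix a component $j$, and let $\mathcal J=\{r:\rho_r=\rho_j\}$. The $j$th coordinate of (\ref{obstruction}) is a sum of Gaussian convolutions of compactly supported distributions, one for each distinct variance. By Lemma~\ref{l.gauss}, the distribution belonging to $\mathcal J$ is zero. After rescaling by $\rho_j$, this says that for every smooth function $\phi$,
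\begin{equation}\label{group}
\int e^{(j)}\sum_{r\in\mathcal J}\pi_r\frac{\phi(t^{(r)}+he^{(r)})-\phi(t^{(r)})}{h}\,d\alpha(e,h)=0 .
\end{equation}
At $h=0$ the quotient means $e^{(r)}\phi'(t^{(r)})$.

For $r\in\mathcal J\setminus\{j\}$, the difference $\theta^{(r)}-\theta^{(j)}$ does not vanish on the compact convex set $\Theta$. So it has constant sign there, and its absolute value is at least some $g>0$. Choose $\phi$ smooth and non-decreasing, with $\phi(t^{(j)})=0$, $\phi'(t^{(j)})>0$, and $\phi(z)=\pm1$ when $\pm(z-t^{(j)})\ge g/2$. We claim that the integrand in (\ref{group}) is positive whenever $e^{(j)}\ne0$.

At $h=0$ it equals $\pi_j\phi'(t^{(j)})(e^{(j)})^2$. Now let $h>0$ and $e^{(j)}>0$, and put $\theta=t+he$. The term $r=j$ is positive. If component $r$ lies above $j$, then both $t^{(r)}$ and $\theta^{(r)}$ are at least $t^{(j)}+g$, so its term is zero. If it lies below $j$, then $\phi(t^{(r)})=-1\le\phi(\theta^{(r)})$, so its term is non-negative. The case $e^{(j)}<0$ is symmetric.

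The integrand vanishes when $e^{(j)}=0$. Hence (\ref{group}) forces $e^{(j)}=0$ for $\alpha$-almost every $(e,h)$. This holds for every $j$, which contradicts $|e|=1$.

\textbf{The Kullback--Leibler bound.} Revealing the component label can only increase the divergence. So for $\psi_0\in\Theta\times H$ and $\psi\in\R^k\times H$,
\[
\mathrm{KL}(f_{\psi_0}\|f_\psi)\le\sum_r\pi_{0r}\Big\{\log\frac{\pi_{0r}}{\pi_r}+\log\frac{\rho_{0r}}{\rho_r}+\frac12\Big(\frac{\rho_r^2}{\rho_{0r}^2}-1\Big)+\frac12\Big(\theta^{(r)}-\frac{\rho_r}{\rho_{0r}}\theta_0^{(r)}\Big)^2\Big\}.
\]
The right side is at most $C|\psi-\psi_0|^2$. Theorem~\ref{th.oracle}(ii) now gives both bounds. \qed

\begin{thebibliography}{99}

\bibitem[Arpino and Venkataramanan(2023)]{arpino}
Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. \emph{Conference on Learning Theory}. arXiv:2303.02118.

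\bibitem[Berthet and Rigollet(2013)]{br}
Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.

\bibitem[Bickel et~al.(2009)]{brt}
Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[Brennan and Bresler(2020)]{bb}
Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Conference on Learning Theory}. arXiv:2005.08099.

\bibitem[Bruni and Koch(1985)]{bruni}
Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Annals of Probability} 13, 1341--1357.

\bibitem[Damian et~al.(2024)]{damian24}
Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

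\bibitem[Damian et~al.(2025)]{damian25}
Damian, A., Lee, J. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

\bibitem[Devijver(2015)]{devijver}
Devijver, E. (2015). An $\ell_1$-oracle inequality for the Lasso in finite mixture of multivariate Gaussian regression models. \emph{ESAIM: Probability and Statistics} 19. arXiv:1410.4682.

\bibitem[Elsener and van de Geer(2019)]{elsener}
Elsener, A. and van de Geer, S. (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. \emph{IEEE Transactions on Information Theory} 65, 1452--1472.

\bibitem[Fan et~al.(2018)]{fan}
Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

\bibitem[Globus-Harris et~al.(2023)]{globus}
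Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. \emph{International Conference on Machine Learning}.

\bibitem[Juditsky and Nemirovski(2019)]{jn}
Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. arXiv:1903.07349.

\bibitem[Kakade et~al.(2011)]{kakade}
Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Kalai(2004)]{kalai}
Kalai, A. (2004). Learning monotonic linear functions. \emph{Conference on Learning Theory}.

\bibitem[Li(1991)]{li}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association} 86, 316--327.

\bibitem[Loh and Wainwright(2015)]{loh}
Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{Journal of Machine Learning Research} 16, 559--616.

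\bibitem[Ma and Wu(2015)]{mawu}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Annals of Statistics} 43, 1089--1116.

\bibitem[Maurer(2016)]{maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 3--17.

\bibitem[Mei et~al.(2018)]{mei}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics} 46, 2747--2774.

\bibitem[Meynet(2013)]{meynet}
Meynet, C. (2013). An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. \emph{ESAIM: Probability and Statistics} 17, 650--671.

\bibitem[Raghavendra(2008)]{ragh}
Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? \emph{Symposium on Theory of Computing}, 245--254.

\bibitem[Raskutti et~al.(2010)]{rwy}
Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research} 11, 2241--2259.

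\bibitem[St\"adler et~al.(2010)]{sbg}
St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models (with discussion). \emph{TEST} 19, 209--285. arXiv:1202.6046.

\bibitem[Steinwart et~al.(2014)]{steinwart}
Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. \emph{Conference on Learning Theory}.

\bibitem[Tibshirani(1996)]{tib}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[Tropp(2012)]{tropp}
Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[van de Geer(2013)]{geer13}
van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. \emph{Journal of Statistical Planning and Inference} 143, 1001--1012.

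\bibitem[Wainwright(2019)]{wain}
Wainwright, M. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Wang et~al.(2015)]{wang15}
Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2015). High dimensional EM algorithm: statistical optimization and asymptotic normality. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Wang, Zhang and Mai(2023)]{wzm}
Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

\bibitem[Yi and Caramanis(2015)]{yi}
Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Zhang et~al.(2014)]{zwj}
Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Conference on Learning Theory}.

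\end{thebibliography}

\end{document}
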